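# A Short Proof of the Verification Model for Node-Based Recovery Algorithms in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eftekhari, Banihashemi and Lambadaris described four verification-based recovery algorithms on random regular graphs by one rule: asymptotically almost surely, a node is verified exactly when at least $\beta$ of its checks have degree one in a certain induced subgraph. We give a short, self-contained proof from one observation on subset sums and one edge switch. A single further induction gives the evolution of the algorithms and their success thresholds. For three of the algorithms, the evolution is a recursion in one variable and the threshold has an explicit formula.

## I. Introduction

In compressed sensing, a sparse vector in $\mathbb R^n$ must be reconstructed from $m<n$ linear measurements. When the sensing matrix is also sparse, verification-based algorithms do this by repeatedly identifying some entries and subtracting them from the measurements.

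Eftekhari, Banihashemi and Lambadaris [1] studied four such algorithms: LM [2], SBB [3], XH [4], and Genie, which is the peeling decoder of [5] supplied with the support. Their main theorem [1, Theorem 2] identifies the nodes verified in each iteration. Its proof treats the two implications separately for SBB, invokes the theorem of McKay, Wormald and Wysocka on short cycles [6], and handles XH and LM by analogy. From it they derive update rules for about $d_v+d_c$ probabilities, where $d_v,d_c$ are the degrees, and compute success thresholds. That derivation assumes that the residual graph stays random.

We keep the insight of [1] that cycles of length four are the only obstruction, and simplify the argument in three places.

1. One equivalence, (2) below, gives both implications for SBB and XH together. It also shows that the assigned values are correct.
2. The theorem of [6] is replaced by a counting argument of a few lines.
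3. The transition probabilities, and the assumption on the residual graph, are replaced by one induction on a tree.

No external result is used in the proofs. Sections II–IV set up the graph, the signal and the algorithms. Section V proves the main theorem. Section VI deduces the evolution and the thresholds, and Section VII gives a numerical check. The Appendix recovers the update rules of [1] for Genie, SBB and XH.

## II. Background

### A. Bipartite Sensing Graph

Fix $d_v,d_c\ge2$. Let $G$ be uniform among the simple bipartite graphs with $n$ *variable nodes* of degree $d_v$ and $m=nd_v/d_c$ *checks* of degree $d_c$. Write $\mathcal M(\cdot)$ for the set of neighbors. Constants in $O(\cdot)$ may depend on any parameter that is held fixed.

**Lemma 1.** *For fixed $h$, any given set $H$ of $h$ edges is contained in $G$ with probability $O(n^{-h})$.*

*Proof.* Let $uc\in H$, where $u$ is the variable node. In a graph containing $H$, choose an edge $u'c'\notin H$ with $u'\notin\mathcal M(c)$ and $c'\notin\mathcal M(u)$. There are at least $nd_v-h-2d_vd_c$ choices. Replacing $uc,u'c'$ by $uc',u'c$ gives a graph of the ensemble that contains $H\setminus\{uc\}$. Each such graph arises at most $d_vd_c$ times, because $c'$ is now a neighbor of $u$ and $u'$ a neighbor of $c$. Hence $\Pr(H\subseteq G)\le O(1/n)\Pr(H\setminus\{uc\}\subseteq G)$, and we induct on $h$. ∎

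Thus a fixed graph with $s$ vertices and $h$ edges has $O(n^{s-h})$ copies in $G$ on average. Each of the following therefore has probability $1-O(1/n)$.

- **G1:** The ball of fixed radius about a given variable node is a tree. Indeed, there are $O(1)$ cycles of bounded length on average, each lies in $O(1)$ such balls, and all variable nodes are alike.
- **G2:** No two variable nodes share three checks. Here $s=5$ and $h=6$.

### B. Verification-Based Algorithms

Density evolution [7] applies when a message sent along an edge ignores the message received along that edge. Node-based algorithms lack this property. Zhang and Pfister [8] analyzed them by differential equations, and sketched a proof that the node-based and message-based forms of the first algorithm of [2] end with the same verified set.

The sequels [9], [10] to [1] treat stronger versions of LM and SBB, which use zero-valued checks in every iteration. They state analogues of the main theorem, and the analysis in [9] tracks $O(d_v+d_c^2)$ quantities. We treat the versions to which [1, Theorem 2] refers.

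Our tools are classical. Lemma 1 is an instance of the switching method, surveyed in [11]. The absence of accidental equalities is the principle behind [2] and [3]. Peeling a rooted tree while the parent is held in place comes from bootstrap percolation [12] and the theory of cores [13]. The closest form known to us is [14, Section 3.1].

## III. Encoding and Input Distribution

We use the model of [1]. Independently of $G$ and of the other nodes, each variable node belongs to the *support* $\mathcal K$ with probability $\alpha\in(0,1)$. Nodes in $\mathcal K$ receive independent values from a continuous distribution, and the others have value zero. A check measures the sum of the values of its neighbors.

**Fact.** *Almost surely, distinct subsets of $\mathcal K$ have distinct sums.*

*Proof.* The difference of two such sums contains some value with coefficient $\pm1$. Given the other values, it vanishes with probability zero. There are finitely many pairs of subsets. ∎

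We assume this event from now on. It covers all subsets, including those produced by the decoder.

## IV. Decoding Process and Recovery Algorithms

To *verify* a node is to assign it a value, subtract that value from its checks, and delete the node. In a preliminary step, every neighbor of a zero-valued check is verified as zero. Iterations $\ell=0,1,\dots$ then apply the following rules. As in the analysis of [1], all tests refer to the state at the start of the iteration.

- **Genie** ($\beta=1$). If $v$ is the only unverified neighbor in $\mathcal K$ of some check, verify $v$ with the value of that check.
- **LM** ($\beta=1$). If $v$ is the only unverified neighbor of some check, verify $v$ with the value of that check.
- **SBB** ($\beta=2$). If two checks of an unverified node $v$ have the same value $g$, verify as zero every unverified node adjacent to exactly one of them. If $v$ is their only common unverified neighbor, also verify $v$ as $g$.
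- **XH** ($\beta=\lceil d_v/2\rceil$). If at least $\beta$ checks of an unverified node $v$ have the same value $g$, verify $v$ as $g$. Ties are broken arbitrarily.

For XH we require $d_v\ge3$, since otherwise every node passes the test.

Let $\mathcal K'\supseteq\mathcal K$ be the set of variable nodes all of whose checks have a neighbor in $\mathcal K$. By the Fact, the preliminary step assigns only true values and leaves exactly $\mathcal K'$ unverified.

## V. Asymptotic Analysis Framework

Put $\mathcal V^*=\mathcal K'$ for LM, and $\mathcal V^*=\mathcal K$ for the other algorithms. At the start of iteration $\ell$, define:

- $U_\ell$, the set of unverified nodes of $\mathcal V^*$, so that $U_0=\mathcal V^*$;
- $\mathcal N_i^{(\ell)}$, the set of checks with exactly $i$ neighbors in $U_\ell$;
- $\mathcal X_i^{(\ell)}$, the set of nodes of $U_\ell$ with exactly $i$ neighbors in $\mathcal N_1^{(\ell)}$.

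We say that *the model holds at $(v,\ell)$* if any value assigned to $v$ in iteration $\ell$ is its true value and, whenever $v\in U_\ell$,

$$v\text{ is verified in iteration }\ell\iff v\in\bigcup_{i=\beta}^{d_v}\mathcal X_i^{(\ell)}.\tag{1}$$

Theorem 2 of [1] asserts that (1) holds asymptotically almost surely. There too it is a statement about nodes of $\mathcal V^*$, since SBB and XH also verify zero-valued nodes, which belong to no $\mathcal X_i$.

**Theorem 1.** *For each algorithm, each variable node $v$ and each fixed $\ell$, the model holds at $(v,\ell)$ with probability $1-O(1/n)$. More precisely, it holds:*

*(a) for Genie and LM, on every graph;*

*(b) for SBB, if $v$ lies on no 4-cycle;*

*(c) for XH, if no variable node within distance $2\ell$ of $v$ shares $\beta$ checks with another variable node.*

*Proof.* The conditions in (b) and (c) hold when the ball of radius $2\ell+2$ about $v$ is a tree. By G1, it suffices to prove (a)–(c).

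We use induction on $\ell$, showing also that Genie, LM and SBB never assign a false value on any graph. Let $v$ be unverified. All values previously assigned to nodes sharing a check with $v$ are true by induction. (For XH, these nodes satisfy (c) for every earlier iteration.) So the current value of each check $c$ of $v$ is the sum over

$$S(c)=\{\text{unverified neighbors of }c\text{ in }\mathcal K\}.$$

For Genie and LM, the rule says precisely that $v\in U_\ell$ has a check in $\mathcal N_1^{(\ell)}$. That check carries the true value of $v$. This proves (a).

For SBB and XH, let $c_1,\dots,c_\beta$ be checks whose only common unverified neighbor is $v$. Then

$$c_1,\dots,c_\beta\text{ have equal values}\iff S(c_1)=\dots=S(c_\beta)=\{v\}\cap\mathcal K.\tag{2}$$

Indeed, by the Fact the values are equal exactly when the sets are equal, and a set common to all these checks consists of common unverified neighbors. When (2) is satisfied, the common value is the true value of $v$. For $v\in\mathcal K$, the right side of (2) says exactly that $c_1,\dots,c_\beta\in\mathcal N_1^{(\ell)}$. Under (b) or (c), the equivalence applies to *every* choice of $\beta$ checks of $v$. Hence the rule that assigns $g$ gives true values and obeys (1).

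Finally, on any graph, SBB assigns $g$ only in the situation of (2). An unverified node adjacent to just one of two equal-valued checks $c,c'$ lies outside $S(c)=S(c')$, so it is zero. Thus SBB never errs, and its zeroing rule does not touch $U_\ell$. ∎

Conditions (a) and (b) do not involve $\ell$. For $d_v\ge5$, the range in which [1] uses XH, G2 implies (c) for all $v$ and $\ell$. In all these cases, with probability $1-O(1/n)$ the model holds at $v$ *in all iterations simultaneously*.

## VI. Evolution and Success Threshold

Let

$$F_d(q)=\sum_{i<\beta}\binom di q^i(1-q)^{d-i}.$$

Starting from $q_0=0$, define

$$x_\ell=\alpha F_{d_v-1}(q_\ell),\qquad q_{\ell+1}=(1-x_\ell-y_\ell)^{d_c-1},\qquad \alpha^{(\ell)}=\alpha F_{d_v}(q_\ell).\tag{3}$$

Here $y_\ell=0$ for Genie, SBB and XH. For LM,

$$y_\ell=(1-\alpha)r_\ell^{\,d_v-1},\qquad r_0=1-(1-\alpha)^{d_c-1},\qquad r_{\ell+1}=r_0-q_{\ell+1}+(1-\alpha-y_\ell)^{d_c-1}.\tag{4}$$

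**Theorem 2.** *For fixed $\ell$,*

$$\Pr(v\in U_\ell\cap\mathcal K)=\alpha^{(\ell)}+O(1/n).$$

*For LM, moreover, $\Pr(v\in U_\ell\setminus\mathcal K)=(1-\alpha)r_\ell^{\,d_v}+O(1/n)$.*

The idea is that while a node remains in $U_j$, none of its checks can help any other node to satisfy (1).

*Proof.* By G1, we may condition on a graph in which the ball of radius $2\ell+2$ about $v$ is a tree. Root it at $v$. We consider only variable nodes $u$ and times $j$ with $\operatorname{dist}(u,v)+2j\le2\ell$. Theorem 1 then applies at every step below.

Define sets $B_j$ by looking only downward. The set $B_0$ consists of the nodes in $\mathcal K$ and, for LM, also the nodes each of whose child checks has a child in $\mathcal K$. Call a check *clear at time $j$* if none of its children is in $B_j$, and put

$$B_{j+1}=\{u\in B_0:\ \text{fewer than }\beta\text{ child checks of }u\text{ are clear at time }j\}.$$

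By induction, $B_{j+1}\subseteq B_j$. We claim that

$$u\in U_j\iff u\in B_j,\qquad\text{provided that }u=v\text{ or the grandparent of }u\text{ is in }U_j.\tag{5}$$

For $j=0$, only LM needs comment. If the grandparent is in $\mathcal K'$, then the parent check of $u$ has a neighbor in $\mathcal K$. So only the child checks matter in deciding whether $u\in\mathcal K'$.

Now suppose that the proviso holds at time $j+1$. It then holds at time $j$, so $u$ lies in both $U_j$ and $B_j$ or in neither. If it lies in neither, the same is true at time $j+1$. Suppose it lies in both. Its parent check, if it has one, has two neighbors in $U_j$ and so is not in $\mathcal N_1^{(j)}$. By (5) for the grandchildren of $u$, a child check is in $\mathcal N_1^{(j)}$ exactly when it is clear at time $j$. Now (1) gives (5) at time $j+1$.

Membership in $B_j$ depends only on the signal at a node and its descendants, so different branches are independent. By induction, a non-root node is in $B_j\cap\mathcal K$ with probability $x_j$ and in $B_j\setminus\mathcal K$ with probability $y_j$, and a check is clear at time $j$ with probability $q_{j+1}$. For (3) this is immediate from the definitions. For (4), a zero-valued node is in $B_{j+1}$ exactly when each of its child checks has a child in $\mathcal K$ and is not clear at time $j$. By inclusion–exclusion, one check has this property with probability

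$$1-(1-\alpha)^{d_c-1}-q_{j+1}+(1-\alpha-y_j)^{d_c-1}=r_{j+1}.$$

The root has $d_v$ child checks instead of $d_v-1$, and (5) at the root gives the theorem. ∎

Following [1, Section V], call an algorithm *successful* if $\alpha^{(\ell)}\to0$. This criterion concerns the unverified fraction, with $n\to\infty$ taken first. For LM, success also clears the zero-valued nodes in this sense, because $r_\ell\le1-q_\ell$.

**Corollary 1.** *Each algorithm has a threshold $\alpha^*$. It succeeds for $\alpha<\alpha^*$, and $\alpha^{(\ell)}$ stays bounded away from zero for $\alpha>\alpha^*$. For Genie, SBB and XH,*

$$\alpha^*=\inf_{0<x\le1}\frac{x}{F_{d_v-1}\big((1-x)^{d_c-1}\big)}.\tag{6}$$

*In particular, $\alpha^*_{\rm Genie}\ge\alpha^*_{\rm SBB}\ge\alpha^*_{\rm XH}$.*

*Proof.* Enlarging $\mathcal K$ can only enlarge each $B_j$. So $\alpha^{(\ell)}=\Pr(v\in B_\ell\cap\mathcal K)$ is nondecreasing in $\alpha$ and nonincreasing in $\ell$. This gives the threshold.

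Let $\varphi(x)$ be the denominator in (6). It is continuous, nondecreasing and at most $1$. Since $x_0=\alpha$ and $x_{\ell+1}=\alpha\varphi(x_\ell)$, the sequence $x_\ell$ decreases to the largest fixed point of $\alpha\varphi$. By (3), success means that this fixed point is zero, that is, $\alpha\varphi(x)<x$ on $(0,1]$. This proves (6). The ordering follows because $F_d$ increases with $\beta$. ∎

## VII. Numerical Results

As a check, not used in any proof, we evaluate the ratio in (6) near its minimum for $(d_v,d_c)=(5,6)$. The values agree with [1, Table I] to within the search tolerance $10^{-4}$ used there.

| Algorithm | $\beta$ | $x$ | Ratio in (6) | Threshold in [1] |
|---|---|---|---|---|
| Genie | 1 | 0.425 | 0.5510 | 0.5509 |
| SBB | 2 | 0.230 | 0.3272 | 0.3271 |
| XH | 3 | 0.105 | 0.1846 | 0.1846 |

## Appendix: Recovery of the Update Rules

Nothing above depends on this appendix. We show that the update rules of [1, Section V] are exact in the limit for Genie, SBB and XH. For LM, [1] applies the same rules after a special first iteration, treating the residual graph as random. We neither use nor assert that step: (3) and (4) give the exact evolution of LM directly.

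Fix $\ell$ and write

$$a=\alpha^{(\ell)},\qquad N_i=\lim_n\Pr(c\in\mathcal N_i^{(\ell)}),\qquad X_i=\lim_n\Pr(v\in\mathcal X_i^{(\ell)}\mid v\in U_\ell).$$

These limits exist by (5), applied on a sufficiently deep tree. A prime denotes iteration $\ell+1$. The rules of [1] are as follows.

- **R1.** $a'=a\big(1-\sum_{i\ge\beta}X_i\big)$.
- **R2.** In the distribution $(N_i)$, mass $(ad_c/d_v)\sum_{i\ge\beta}iX_i$ moves from degree one to degree zero. Each degree at least two is thinned binomially, with deletion probability
$$A=\frac{(a/d_v)\sum_{i\ge\beta}(d_v-i)X_i}{a-N_1/d_c}.$$
- **R3.** A node of $\mathcal X_i$ with $i<\beta$ gains $\mathrm{Bin}(d_v-i,B)$ checks of degree one. Here $B=N^+/(N^++\sum_{i\ge2}iN_i')$, and $N^+$ is the mass moved by R2 from higher degrees to degree one.

Rule R1 follows from (1).

For R2, fix a check $c$ of the root. Given any configuration below $c$ in which $c$ is not clear at time $\ell$, the root lies in $B_\ell$ with probability $x_\ell$ and in $B_{\ell+1}$ with probability $x_{\ell+1}$. Counting edges with the help of (5) gives $\sum_i iN_i=d_ca$ and, for $i\ge2$,

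$$N_i=\frac{d_c}{i}\,x_\ell\binom{d_c-1}{i-1}x_\ell^{i-1}(1-x_\ell)^{d_c-i}=\binom{d_c}{i}x_\ell^i(1-x_\ell)^{d_c-i}.$$

The denominator of $A$ is the probability that $v\in B_\ell$ and $c$ is not clear at time $\ell$, namely $x_\ell(1-q_{\ell+1})$. The numerator also requires $v\notin B_{\ell+1}$, and equals $(x_\ell-x_{\ell+1})(1-q_{\ell+1})$. Hence $A=1-x_{\ell+1}/x_\ell$.

This thinning turns $\mathrm{Bin}(d_c,x_\ell)$ into $\mathrm{Bin}(d_c,x_{\ell+1})$, so R2 gives the correct $N_i'$ for $i\ge2$. It also preserves total mass and lowers the mean degree by $d_ca\sum_{i\ge\beta}X_i=d_c(a-a')$. Therefore it gives the correct $N_1'$ and $N_0'$.

For R3, the same binomial distributions give

$$N^+=d_cx_{\ell+1}(q_{\ell+2}-q_{\ell+1}),\qquad \sum_{i\ge2}iN_i'=d_cx_{\ell+1}(1-q_{\ell+2}).$$

Thus $B=(q_{\ell+2}-q_{\ell+1})/(1-q_{\ell+1})$. This is the probability that a check is clear at time $\ell+1$, given that it is not clear at time $\ell$. For $i<\beta$, the event $v\in\mathcal X_i^{(\ell)}$ says only that $v\in\mathcal K$ and exactly $i$ of its checks are clear at time $\ell$. The checks of the root evolve independently, which proves R3. ∎
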